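# AN APPROXIMATION SCHEME FOR COMPUTER-AIDED INSTRUCTION ON ARBITRARY TRANSFER NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wollmer's model of instruction is extended from a linear hierarchy to an arbitrary network of tasks, with cycles allowed. The course ends at the first success on one final task, and the parameters are known. A failure changes nothing, while a success adds a nonnegative amount of preparation to every task. The probability of success is a nondecreasing function of preparation which grows at most proportionally, as any concave learning curve does.

Under these assumptions, for every δ > 0 there is a plan within a factor 1 + δ of the best adaptive policy which keeps account of at most r(δ) tasks at a time. The number r(δ) does not depend on the network. A plan that counts only the transfer from each block of practice to the next already comes within a factor 4. For Wollmer's exponential learning curves, dynamic programming then gives a polynomial time approximation scheme on all networks. No fully polynomial scheme exists unless P = NP.

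## TABLE OF CONTENTS

I. Introduction

II. The Model
- Mathematical Formulation
- Some Solution Properties
- Instruction Along a Chain
- Additional Solution Properties
- General Algorithm

III. Limits on Computation

IV. Examples

List of Symbols

References

## I. INTRODUCTION

Optimal instructional sequences have mostly been found in models where few parts of the material interact. Karush and Dear (1967) treated independent items. Hunziker et al. (2019) obtained approximation guarantees for teaching items that may be forgotten. Wollmer (1976) considered a hierarchy in which each success at one level helps the student at the next harder level. He used dynamic programming to minimize the expected time to a first success at the top. His recursion works because only one success probability has to be carried from one stage to the next.

Training on auxiliary tasks to shorten the time needed for a final task is now a standard aim of curriculum design (Narvekar et al., 2020). In a regression model, Xu and Tewari (2022) showed that a single well chosen source task attains the oracle rate. The closest work on general transfer is that of Han et al. (2026), in which every concept of a course must be mastered exactly once. They proved that ordering the concepts is NP-hard, and gave exact algorithms when the prerequisite order is narrow or the transfer is nearly acyclic. Their model has no choice of how much to practice, and neither it nor the model below contains the other.

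This report keeps Wollmer's objective and removes the hierarchy. Any task may help any other task, or itself. One situation covered is a course in which an exercise prepares the student for several later ones. Another is a course with strands that reinforce one another, so that it pays to alternate between them. The model does not cover negative transfer, several compulsory final tasks, or prerequisites for which no other preparation can substitute.

In a network, each success may change every success probability, so Wollmer's recursion appears to need a state of unbounded dimension. The main result, Theorem 4, is that bounded dimension suffices for any fixed accuracy, provided the learning curves grow at most proportionally. The bound does not depend on the number of tasks, the costs, or the pattern of transfer. Under the same assumption, Theorem 3 shows that a chain of blocks, in which tasks may recur, always comes within a factor 4 of the optimum.

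For Wollmer's curves these ideas yield a polynomial time approximation scheme (Theorem 12). To my knowledge, no constant factor guarantee was previously known for this problem on general networks. Theorem 13 shows that the degree of the polynomial must grow with the accuracy unless FPT = W[1]. The examples show that the factor 4 cannot be lowered below e, and that Theorem 4 fails for threshold learning curves.

The dimension obtained is doubly exponential in 1/δ. The scheme therefore settles what is possible in polynomial time, but it is not offered as a practical procedure.

## II. THE MODEL

### Mathematical Formulation

The tasks are $1,\dots,N$, and the course ends at the first success on task 1. An attempt at task $v$ costs $c_v>0$. The state is a vector $\sigma\ge0$, initially zero, where $\sigma_v$ is the preparation for task $v$.

An attempt at $v$ succeeds with probability $F_v(\sigma_v)$. A success at $u$ adds $w_{uv}\ge0$ to $\sigma_v$ for every $v$. A failure leaves the state unchanged. Each $F_v:[0,\infty)\to[0,1]$ is assumed to be nondecreasing and to satisfy

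$$F_v(sx)\ge sF_v(x)\qquad(0\le s\le1,\ x\ge0).\tag{1}$$

Every concave curve satisfies (1). So does the logistic curve $1/(1+e^{b-x})$ when $b\le2$, since its elasticity $x/(1+e^{x-b})$ is then at most one.

*Wollmer's curves* are given by

$$F_v(x)=1-(1-p_v)e^{-x},\qquad w_{uv}=-\ln(1-q_{uv}),\qquad 0\le q_{uv}<1.\tag{2}$$

Here $p_v\in[0,1]$ is the initial probability of success, and a success at $u$ multiplies the probability of failure at $v$ by $1-q_{uv}$. In Wollmer's hierarchy, $q_{uv}=0$ unless $v=u-1$.

Let $V$ be the infimum of the expected cost over all policies, including randomized and history dependent ones. We assume that $V$ is finite.

A *plan of width $r$* consists of

- blocks $(u_1,k_1),\dots,(u_n,k_n)$, where the $k_j$ are positive integers, $(u_n,k_n)=(1,1)$, and $u_j\ne1$ for $j<n$;
- sets $K_1,\dots,K_{n-1}$, each containing at most $r$ tasks.

In block $j$ the student works at task $u_j$ until he has $k_j$ successes. After that block the plan keeps account only of the tasks in $K_j$. Its *recorded states* are thus $\sigma^1=0$ and

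$$\sigma^{j+1}_v=\begin{cases}\sigma^j_v+k_jw_{u_jv},&v\in K_j,\\0,&v\notin K_j.\end{cases}\tag{3}$$

The *charge* of the plan is $\sum_jt_j$, where

$$t_j=k_jc_{u_j}/F_{u_j}(\sigma^j_{u_j}).\tag{4}$$

The student's true state is at least the recorded state. Hence the expected cost of following a plan is at most its charge. Let $V_r$ be the least charge of a plan of width $r$.

A *chain* is a sequence of blocks in which each block is credited only with transfer from its predecessor. Its charge is

$$\frac{k_1c_{u_1}}{F_{u_1}(0)}+\sum_{j=2}^n\frac{k_jc_{u_j}}{F_{u_j}(k_{j-1}w_{u_{j-1}u_j})}.$$

This has the form of Wollmer's cost formula. If $V_{\rm ch}$ is the least charge of a chain, then $V\le V_r\le V_1\le V_{\rm ch}$.

### Some Solution Properties

The first theorem is the usual removal of failed attempts. It appears, for their respective models, in Wollmer (1976) and Han et al. (2026).

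**Theorem 1:** There is a plan of charge $V$ in which every $k_j=1$ and every $K_j$ contains all tasks.

**Proof:** Assign the cost $c_v/F_v(\sigma_v)$ to a success at $v$ in state $\sigma$. Let $J(\sigma)$ be the infimum of the total cost of a sequence of successes that starts at $\sigma$ and ends the course. Put $J=0$ once the course has ended. Since $V$ is finite, so is $J(0)$. This infimum is attained because each success costs at least $\min_vc_v$. By monotonicity, $0\le J\le J(0)$.

A success at $v$ lowers $J$ by at most $c_v/F_v(\sigma_v)$. An attempt therefore lowers $J$, in expectation, by at most its cost. A policy of finite expected cost ends the course almost surely, so its expected cost is at least $J(0)$ by bounded convergence. Following a minimizing sequence, and repeating each task until it is passed, costs exactly $J(0)$. Q.E.D.

A *reference plan* is a plan of finite charge $T=\sum_jt_j$ in which every $K_j$ contains all tasks. Block $j$ of such a plan is a *source* if $\sigma^j_{u_j}=0$. For any other block define

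$$\pi_j(i)=\frac{k_iw_{u_iu_j}}{\sigma^j_{u_j}},\qquad\Delta_{ji}=t_i+\dots+t_{j-1}\qquad(i<j).$$

Thus $\pi_j$ is a probability vector giving the share of each earlier block in the preparation for block $j$. The notation $[i,j)$ will mean $\{i,\dots,j-1\}$.

New plans are obtained by deleting some blocks and enlarging others.

**Lemma 2:** Let $m_1,\dots,m_n$ be nonnegative integers with $m_n\ge1$. For each nonsource $j$ with $m_j>0$, choose $b_j<j$ and put

$$s_j=\sum_{i\in[b_j,j)}\pi_j(i)m_i.$$

Put $s_j=1$ for sources. If no index lies in more than $r$ of the intervals $[b_j,j)$, then there is a plan of width $r$, with at most $n$ blocks, whose charge is at most

$$\sum_{j:\,m_j>0}m_jt_j\max(1,1/s_j).\tag{5}$$

**Proof:** Use the blocks $(u_j,m_jk_j)$ with $m_j>0$, cutting the last one down to a single success. After block $i$, keep account of those tasks $u_j$ for which $i\in[b_j,j)$. The recorded preparation for block $j$ is at least $s_j\sigma^j_{u_j}$. By (1) and monotonicity, the success probability used in its charge is at least $\min(1,s_j)$ times its former value. Q.E.D.

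### Instruction Along a Chain

**Theorem 3:** $V_{\rm ch}\le4V$.

**Proof:** Take the reference plan of Theorem 1. We claim that for every $j$ and every integer $m\ge1$ there are indices $i_0<\dots<i_L=j$, with $i_0$ a source, and positive integers $m_0,\dots,m_L=m$, such that

$$m_0t_{i_0}+\sum_{l=1}^Lm_lt_{i_l}\max\left(1,\frac1{m_{l-1}\pi_{i_l}(i_{l-1})}\right)\le4\sum_{i<j}t_i+2mt_j.\tag{6}$$

We use induction on $j$. For a source, take $L=0$. Otherwise put $y=mt_j$ and $x_i=y+2\Delta_{ji}-t_i$ for $i<j$. Then

$$\frac{2yt_i}{x_i^2}\le\frac{y}{y+2\Delta_{ji}-2t_i}-\frac{y}{y+2\Delta_{ji}}.$$

The right sides telescope to a sum less than one. Hence $\pi_j(i)\ge2yt_i/x_i^2$ for some $i<j$.

Let $m'=\lceil x_i/(2t_i)\rceil$. Apply the inductive hypothesis to $(i,m')$ and append $(j,m)$. Since $m'\pi_j(i)\ge y/x_i$ and $x_i\ge y$, the new term on the left of (6) is at most $x_i$. Also

$$x_i+2m't_i\le2x_i+2t_i=4\Delta_{ji}+2y.$$

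This proves (6).

Now take $j=n$ and $m=1$. As in Lemma 2, the left side of (6) bounds the charge of a chain. The right side is at most $4V$. Q.E.D.

### Additional Solution Properties

**Theorem 4:** There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1$ and

$$r(\delta)=\lceil\exp\exp(C_0/\delta)\rceil.$$

For every reference plan with $n$ blocks and charge $T$, there is a plan of width $r(\delta)$ with at most $n$ blocks and charge at most $(1+\delta)T$. In particular,

$$V_{r(\delta)}\le(1+\delta)V.$$

The next six lemmas lead to the proof. We send $R$ independent random walks backward through the reference plan. The visited blocks are kept, and are enlarged in inverse proportion to their chance of being visited.

A kept block may receive its preparation from the other walks or from the remainder of its own walk. We choose the law of the walks so that one of these two supplies is adequate unless $R$ is near a critical value belonging to that block. We then choose $R$ so that the nearly critical blocks contribute little to the charge.

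Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and put

$$\ell_0=1/\varepsilon,\qquad\ell_1=\lceil\ell_0e^{\ell_0}\rceil,\qquad M=2^{\ell_1}.$$

The letter $C$ denotes absolute constants, which may differ from line to line. It suffices to construct a plan of width $M^{86}$ and charge at most $(1+C\varepsilon)T$.

For a nonsource $j$, let $h_j$ be the least index with $\sum_{i\le h_j}\pi_j(i)\ge\varepsilon$. Define

$$a_j=\Delta_{jh_j},\qquad S_j=\{i\in[h_j,j):\pi_j(i)\ge\varepsilon t_i/a_j\},\qquad U_j=\{i\le h_j:\pi_j(i)>0\}.$$

The indices below $h_j$ have $\pi_j$-mass less than $\varepsilon$. Those in $[h_j,j)\setminus S_j$ have mass at most $\varepsilon$. Thus

$$\pi_j(S_j)\ge1-2\varepsilon,\qquad\pi_j(U_j)\ge\varepsilon,\qquad t_i/\pi_j(i)\le a_j/\varepsilon\quad(i\in S_j).\tag{7}$$

For $i\in S_j\cup U_j$ let

$$\omega_{ji}=\min\{1,\pi_j(i)\Delta_{ji}/t_i\},\qquad e_j(i)=\pi_j(i)\omega_{ji}^2.$$

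The numbers $e_j(i)$ are positive and have sum at most one. Finally put

$$H_j=\sum_{i\in U_j}e_j(i),\qquad D_j=\sum_{i\in U_j}e_j(i)\Delta_{ji}.$$

**Lemma 5:** $a_j\le6^4\varepsilon^{-6}H_jD_j$.

**Proof:** We have $\pi_j(i)/\omega_{ji}\le\pi_j(i)+t_i/\Delta_{ji}$, and $\Delta_{ji}\ge a_j$ on $U_j$. Separating the term $i=h_j$ gives

$$\sum_{i\le h_j}t_i\Delta_{ji}^{-5/4}\le a_j^{-1/4}+\int_{a_j}^\infty x^{-5/4}dx=5a_j^{-1/4}.$$

Consequently $\sum_{U_j}\pi_j(i)\omega_{ji}^{-1}\Delta_{ji}^{-1/4}\le6a_j^{-1/4}$. By the inequalities of Hölder and Cauchy–Schwarz,

$$\varepsilon^3\le\pi_j(U_j)^3\le\Big(\sum_{U_j}e_j(i)\Delta_{ji}^{1/2}\Big)\Big(\sum_{U_j}\pi_j(i)\omega_{ji}^{-1}\Delta_{ji}^{-1/4}\Big)^2\le36\,(H_jD_j/a_j)^{1/2}.$$

Q.E.D.

We now define the walk. It is a Markov chain that starts at $n$ and stops at a source. Each nonsource $j$ has a number $\eta_j\in[M^{-4},1]$ and a probability vector $\mu_j$ on $S_j$. From $j$ the walk takes

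- an *exploring step* to $i\in S_j\cup U_j$ with probability $\eta_je_j(i)$;
- with the remaining probability, a *greedy step* to an index drawn from $\mu_j$.

The set of blocks that the walk can reach does not depend on $(\eta,\mu)$. From now on $j$ ranges over these blocks, and terms involving quantities undefined at sources are omitted there. Let $f_j>0$ be the probability that the walk visits $j$. For a path $\gamma$ define

$$A_j(\gamma)=\sum_{i\in\gamma\cap S_j}\frac{\pi_j(i)}{\pi_j(S_j)f_i}.$$

Let $g_j(i)$ be the expectation of $A_j$ for the walk started at $i$, counting $i$ itself. Put $\beta_j=\max_{i\in S_j}g_j(i)$.

By the Markov property at the first visit to $S_j$, we have $g_j(i)\le\beta_j$ for every reachable $i$. Since $g_j(n)=1$, it follows that $\beta_j\ge1$.

The next lemma makes each greedy step a best response to the visiting probabilities. The idea is modeled on price equilibrium in a linear exchange market (Gale, 1976), with $f_i$ as the price of block $i$.

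**Lemma 6:** The parameters can be chosen so that, for every nonsource $j$, we have $\eta_j=\min(\beta_j,M)^{-4}$ and $\mu_j$ is supported on the indices with $g_j(i)=\beta_j$.

**Proof:** The possible pairs $(\eta,\mu)$ form a compact convex set. On this set the $f_i$ are positive and continuous, so the $g_j(i)$ and $\beta_j$ are continuous. Send $(\eta,\mu)$ to the set of all $(\eta',\mu')$ with $\eta'_j=\min(\beta_j,M)^{-4}$ and $\mu'_j$ supported on the maximizers of $g_j$ in $S_j$. This correspondence has nonempty convex values and a closed graph. By the theorem of Kakutani (1941), it has a fixed point. Q.E.D.

Fix such parameters. Part (a) below is the moment argument of Khas'minskii (1959).

**Lemma 7:**

(a) For the walk started at $n$, $EA_j=1$ and $EA_j^2\le2\beta_j$.

(b) Given a greedy step from $j$, $P(A_j\le x)\le x/\beta_j$ for all $x\ge0$.

(c) $\sum_jf_j\eta_ja_j\le C\varepsilon^{-6}T$ and $\sum_jf_ja_j/H_j\le CM^5T$.

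**Proof:** (a) The mean was computed above. The square of $A_j$ is at most twice the sum, over its terms, of that term times the sum from that term onward. The latter sum has conditional expectation at most $\beta_j$.

(b) After a greedy step, $A_j$ has mean $\beta_j$. Stop at the first term that takes its running sum above $x$, if there is one. The earlier terms total at most $x$. The sum from the stopping term onward has conditional expectation at most $\beta_j$. Hence $\beta_j\le x+\beta_jP(A_j>x)$.

(c) The intervals $[i,j)$ belonging to the steps $j\to i$ of a walk are disjoint. Therefore

$$\sum_{\text{steps }j\to i}\Delta_{ji}\le T.\tag{8}$$

Taking expectations gives $\sum_jf_j\eta_jD_j\le T$. By Lemma 5, $\sum_jf_j\eta_ja_j/H_j\le C\varepsilon^{-6}T$. Both claims follow, since $H_j\le1$, $\eta_j\ge M^{-4}$ and $\varepsilon^{-6}\le CM$. Q.E.D.

Let $R=2^\ell$, where the integer $\ell\in[\ell_0,\ell_1]$ will be chosen at the end. The law of the walk does not depend on $\ell$. Take $R$ independent walks $\gamma_1,\dots,\gamma_R$.

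To bound the width, we *evict* some of the visited nonsource blocks. An evicted block stays in the plan, but loses its claim to be credited with all of $[h_j,j)$.

1. Evict every visited $j$ with $H_j<M^{-27}$.
2. From the family of intervals $[h_j,j)$ of the other visited nonsources, remove a minimal subfamily having the same union. Do this $M^{85}$ times, each time with the family that remains.
3. Call the blocks whose intervals were removed *retained*, and evict the rest.

A minimal covering family of intervals covers no index more than twice. Hence the retained intervals cover no index more than $2M^{85}$ times. Let $\mathcal E$ be the set of evicted blocks.

**Lemma 8:** $E\sum_{j\in\mathcal E}a_j\le CM^{-21}T$.

**Proof:** Block $j$ is visited with probability at most $Mf_j$. By Lemma 7(c), the blocks evicted in step 1 contribute at most $M\cdot M^{-27}\cdot CM^5T$.

Fix any index $i$. Let $W_i$ be the number of visited $j$ with $H_j\ge M^{-27}$ and $i\in[h_j,j)$. From such a $j$, a walk steps into $U_j$ with probability at least $\eta_jH_j\ge M^{-31}$. It is then at an index at most $i$, and can visit no further such $j$. Each walk's count is thus dominated by a geometric variable of mean $M^{31}$. It follows that $EW_i^2\le2M^{64}$.

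Each removal in step 2 lowers every positive covering number by at least one. The blocks evicted in step 3 therefore have total $a_j$ at most

$$\sum_it_i(W_i-M^{85})_+\le M^{-85}\sum_it_iW_i^2.$$

The expectation of this is at most $2M^{-21}T$. Q.E.D.

We next choose the multipliers. Let $\nu_i$ be the number of walks that visit $i$, and put

$$z_i=\frac{\nu_i}{Rf_i},\qquad m_i^0=\lceil(1-\varepsilon)z_i\rceil.$$

Each step $j\to i$ of each walk has a *floor*

$$\xi=\begin{cases}R^{-2}\eta_j&\text{for a greedy step},\\R^{-2}\omega_{ji}&\text{for an exploring step}.\end{cases}$$

The step places an *ordinary request* of size $\xi/\pi_j(i)$ at $i$. If $j\in\mathcal E$ and $i\in S_j$, it also places an *extra request* of size $1/\pi_j(i)$ at $i$.

Let $m_i$ be the least integer that is at least $m_i^0$ and at least every request at $i$. Unvisited blocks have $m_i=0$. Visited blocks, including $n$, have $m_i^0\ge1$. Therefore

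$$m_i\le m_i^0+(\text{sum of the requests at }i).\tag{9}$$

For a visited nonsource $j$, let $b'_j$ be the least index to which a walk steps from $j$. Put $b_j=\min(h_j,b'_j)$ if $j$ is retained, and $b_j=b'_j$ if it is evicted.

Each $[b_j,j)$ is either a retained interval or the interval of a step. An index lies in at most one step interval of each walk. Lemma 2 thus applies with

$$r=2M^{85}+R\le M^{86}.$$

It remains to bound (5). Let $Z_j=R^{-1}\sum_\rho A_j(\gamma_\rho)$. If walk $\rho$ visits $j$ and leaves it by a step with floor $\xi$, define

$$X_j^\rho=\max\{1,\min(1/Z_j,1/\xi)\}.$$

At a source put $X_j^\rho=1$. For every walk $\rho$ that visits $j$,

$$\max(1,1/s_j)\le X_j^\rho/(1-3\varepsilon).\tag{10}$$

To see this for a nonsource, suppose first that $b_j\le h_j$. Then $s_j\ge(1-\varepsilon)\pi_j(S_j)Z_j\ge(1-3\varepsilon)Z_j$, and the ordinary request gives $s_j\ge\xi$. If instead $b_j>h_j$, then $j$ is evicted and $b_j\in S_j$. The extra request then gives $s_j\ge1$.

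Write $E_j$ for expectation given that walk 1 visits $j$, and $\|\cdot\|_j$ for the corresponding $L^2$ norm. Write $X_j=X_j^1$. Let $Q_j$ be the expectation of $X_j$ under $E_j$ given walks $2,\dots,R$. Finally, let

$$\psi(x)=\min(x,1/x)^{1/2}.$$

**Lemma 9:** For every nonsource $j$,

$$\|Q_j-1\|_j\le C\ell\,\psi(\beta_j/R)+R^{-2}.$$

For every $j$, $E_jX_j\le C\ell$ and $E_jX_j^2\le2M^{12}$.

**Proof:** Put $\lambda=\beta_j/R$, so that $\lambda\ge1/R$. Condition on walks $2,\dots,R$.

On a greedy step from $j$ we have $X_j\le R^2/\eta_j\le R^6\lambda^4$. Since $Z_j\ge A_j(\gamma_1)/R$, Lemma 7(b) gives $P(X_j>x)\le1/(\lambda x)$ for $x\ge1$ on such a step. The exploring steps contribute to $Q_j$ at most

$$\sum_i\eta_je_j(i)R^2/\omega_{ji}\le\eta_jR^2\le R^{-2}\max(1,\lambda^{-4}).$$

The last inequality uses $\eta_j\le\min(\beta_j,R)^{-4}$. Integrating the tail bound, we obtain, whatever the other walks may be,

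$$0\le Q_j-1\le\lambda^{-1}\ln(R^6\lambda^4)+R^{-2}\max(1,\lambda^{-4}).\tag{11}$$

For $\lambda\ge1$ this proves the first claim.

For $\lambda<1$ we use the other walks. Put $Z'=R^{-1}\sum_{\rho\ge2}A_j(\gamma_\rho)$. By Lemma 7(a), $EZ'=1-1/R\ge3/4$ and

$$E(1-Z')^2\le R^{-2}+2\lambda\le3\lambda.$$

For independent nonnegative variables $Y_\rho$ and $x>0$,

$$P\Big(\sum Y_\rho\le\sum EY_\rho-x\Big)\le\exp\Big(-\frac{x^2}{2\sum EY_\rho^2}\Big)\tag{12}$$

(Maurer, 2003). Hence $P(Z'<1/2)\le e^{-1/(64\lambda)}$.

When $Z'\ge1/2$, the bound $X_j\le\max(1,1/Z')$ gives $Q_j-1\le2|1-Z'|$. Otherwise (11) gives $Q_j-1\le C\ell\lambda^{-4}$. Thus

$$\|Q_j-1\|_j\le2\sqrt{3\lambda}+C\ell\lambda^{-4}e^{-1/(128\lambda)}\le C\ell\sqrt\lambda.$$

This completes the first claim, which implies $E_jX_j\le C\ell$.

Lastly, $X_j\le1/\xi$. Greedy steps contribute at most $M^{12}$ to $E_jX_j^2$. Exploring steps contribute at most $\sum_i\eta_je_j(i)R^4/\omega_{ji}^2\le R^4$. Q.E.D.

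**Lemma 10:** For a visited block put $\varphi_j=m_j^0/z_j$. Then

$$\|(\varphi_j-1)_+\|_j\le C\min\{1,\varepsilon^{-1}\psi(Rf_j)\}.$$

**Proof:** Write $z=z_j$ and $d=Rf_j$. We always have $(\varphi_j-1)_+\le1/z\le d$. This settles the case $d\le1$.

Let $d>1$. Conditioning on a visit by walk 1 multiplies the unconditional law of $z$ by $z$. Using $\operatorname{Var}z\le1/d$ and (12), we get

$$E_j\frac{(1-z)^2}{z^2}=E\Big[\frac{(1-z)^2}{z};\,z>0\Big]\le\frac2d+d\,P(z<1/2)\le\frac2d+de^{-d/8}\le\frac Cd.$$

Since $1/z\le1+|1-z|/z$, the required norm is at most $C$.

We also have $(\varphi_j-1)_+\le\varepsilon^{-1}|1-z|/z$. Indeed, if $z\le1/(1-\varepsilon)$ then $\varphi_j=1/z$, and otherwise $z-1>\varepsilon$. The norm is therefore at most $C\varepsilon^{-1}d^{-1/2}$ as well. Q.E.D.

**Proof of Theorem 4:** Apply (9) and (10). Divide $m_j^0$ equally among the walks that visit $j$, and assign each request to the walk that made it. The sum (5) is then at most $(G_0+G_1+G_2)/(1-3\varepsilon)$, where

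$$G_0=\sum_\rho\sum_{j\in\gamma_\rho}t_j\frac{m_j^0}{\nu_j}X_j^\rho.$$

Here $G_1$ is the sum of $(\text{size of request})\cdot t_iX_i^\rho$ over the ordinary requests, where walk $\rho$ places the request at $i$. The sum $G_2$ is the same over the extra requests.

*The sum $G_0$.* By symmetry, $EG_0=\sum_jt_jE_j(\varphi_jX_j)$. Given that walk 1 visits $j$, the factor $\varphi_j$ depends only on the other walks. Hence

$$E_j(\varphi_jX_j)=E_j(\varphi_jQ_j)\le\big(1+\|(\varphi_j-1)_+\|_j\big)\big(1+\|Q_j-1\|_j\big).$$

Lemmas 9 and 10, together with $\varepsilon^{-1}\le\ell$, give

$$EG_0\le(1+CR^{-2})T+C\ell\Psi_\ell,\qquad\Psi_\ell=\sum_jt_j\big[\psi(2^\ell f_j)+\psi(\beta_j/2^\ell)\big].$$

For every $x>0$, the sum of $\psi(2^\ell x)$ over all integers $\ell$ is at most an absolute constant. Since $f_j$ and $\beta_j$ do not depend on $\ell$, it follows that $\sum_\ell\Psi_\ell\le CT$. On the other hand, $\sum_{\ell=\ell_0}^{\ell_1}1/\ell\ge1/\varepsilon$. So some $\ell$ in this range has $\ell\Psi_\ell\le C\varepsilon T$. Fix this $\ell$. Then $EG_0\le(1+C\varepsilon)T$.

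*The sum $G_1$.* An ordinary request at $i$ is determined by the history of its walk up to $i$. Given that history, $X_i^\rho$ has mean $E_iX_i\le C\ell$.

The size of the request times $t_i$ is at most $R^{-2}\Delta_{ji}$ for an exploring step. By (7), it is at most $R^{-2}\eta_ja_j/\varepsilon$ for a greedy step. By (8) and Lemma 7(c),

$$EG_1\le C\ell R^{-1}\Big(T+\varepsilon^{-1}\sum_jf_j\eta_ja_j\Big)\le C\ell2^{-\ell}\varepsilon^{-7}T\le C\varepsilon T.$$

The last step uses $\ell\ge1/\varepsilon$.

*The sum $G_2$.* By (7),

$$G_2\le\varepsilon^{-1}\sum_\rho\ \sum_{\text{steps }j\to i\text{ of }\gamma_\rho}a_j\,\mathbf 1[j\in\mathcal E]\,X_i^\rho.$$

Eviction may be correlated with $X_i^\rho$, so we apply the Cauchy–Schwarz inequality to the sum and the expectation together. Lemmas 7(c), 8 and 9 give

$$EG_2\le\varepsilon^{-1}\Big(R\,E\sum_{j\in\mathcal E}a_j\Big)^{1/2}\Big(2M^{12}R\sum_jf_ja_j\Big)^{1/2}\le C\varepsilon^{-1}M^{-1}T\le C\varepsilon T.$$

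Thus (5) has expectation at most $(1+C\varepsilon)T$, and some outcome of the walks does at least this well. Lemma 2 turns that outcome into a plan of width $M^{86}$ with at most $n$ blocks. Since $\ln\ln M^{86}\le C/\varepsilon$, the first assertion follows on taking $1/\varepsilon=\lceil C/\delta\rceil$ with $C$ large enough. The second follows from Theorem 1. Q.E.D.

### General Algorithm

An optimal sequence may contain exponentially many successes. The next lemma gathers them into few blocks. Let $c_{\min}=\min_vc_v$, and let $\bar V$ be any upper bound on $V$.

**Lemma 11:** For $0<\delta\le1$ there is a reference plan of charge at most $(1+\delta)V$ with at most

$$L=N\big\lceil1+\log_{1+\delta}(\bar V/c_{\min})\big\rceil$$

blocks.

**Proof:** Start from the plan of Theorem 1. Let the successive blocks of one task have charges $y_1\ge\dots\ge y_K$, where $K\le\bar V/c_{\min}$. Divide these blocks into consecutive groups, with a group that begins at $k$ ending at $\min(K,k+\lfloor\delta k\rfloor)$. Perform each group as one block, at the position of its first member. Do this for every task.

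The starting numbers of the groups grow by factors of at least $1+\delta$, which gives the bound on the number of blocks. Successes have only been moved earlier, so a group beginning at $k$ is charged at most $y_k$ per success. The groups beginning at or before $k$ contain at most $(1+\delta)k$ successes. With $y_{K+1}=0$, summation by parts bounds the new charge for this task by

$$\sum_k(y_k-y_{k+1})(1+\delta)k=(1+\delta)\sum_ky_k.$$

Q.E.D.

Now suppose that the curves are given by (2), with rational data $c_v,p_v,q_{uv}$ of total length $B$ bits.

The value $V$ is finite exactly when task 1 can be reached from a task with $p_v>0$ along arcs with $q_{uv}>0$. One success at each task of a simple such path gives a bound $\bar V\le2^{O(B)}$. We may assume that some weight is positive, since otherwise it is optimal to attempt only task 1. The least and greatest positive weights, $w_{\min}$ and $w_{\max}$, lie between $2^{-O(B)}$ and $2^{O(B)}$.

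**Algorithm 1**

1. Given a rational $\delta\in(0,1]$, take $r=r(\delta)$ from Theorem 4 and $L$ from Lemma 11. Put $\bar k=8\bar V/c_{\min}$.

2. Allow the block sizes $\lfloor(1+\delta)^h\rfloor\le\bar k$, for $h=0,1,\dots$. Allow the coordinate values $0$ and $w_{\min}(1+\delta/L)^h\le\bar kw_{\max}$, for $h=0,1,\dots$.

3. Form a graph with one terminal node, and one node for each vector $\sigma$ of allowed coordinates with at most $r$ of them nonzero.

4. For every node $\sigma$, task $u\ne1$, allowed size $k$, and set $K$ of at most $r$ tasks, apply (3) and round each coordinate down to an allowed value. Join $\sigma$ to the result by an arc of length $kc_u/F_u(\sigma_u)$. Also join $\sigma$ to the terminal node by an arc of length $c_1/F_1(\sigma_1)$. Omit arcs of infinite length.

5. Output the blocks along a shortest path from $0$ to the terminal node.

Rounding the states of a dynamic program is a standard device (Ibarra and Kim, 1975). Theorem 4 is what makes the number of states polynomial.

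**Theorem 12:** For Wollmer's curves (2) with rational data on an arbitrary network, Algorithm 1 can be carried out in time $(B/\delta)^{O(r(\delta))}$ so as to produce a plan of expected cost at most $e^{6\delta}V$. The problem therefore has a polynomial time approximation scheme.

**Proof:** States are rounded down, so every path describes a plan whose expected cost is at most the length of the path.

By Lemma 11 and Theorem 4, some plan of width $r$ has at most $L$ blocks and charge at most $(1+\delta)^2V$. Round its block sizes up to numbers of the form $\lfloor(1+\delta)^h\rfloor$. Each size grows by a factor of at most $1+\delta$, and no recorded preparation decreases. The new charge is at most $(1+\delta)^3V\le8\bar V$. The plan thus has at most $\bar k$ successes, and its sizes and coordinates lie within the ranges of step 2.

Follow this plan in the graph. A positive coordinate is always at least $w_{\min}$, so each rounding loses a factor of at most $1+\delta/L$. By induction, the rounded coordinates are at least $e^{-\delta}$ times the unrounded ones. By (1), the path has length at most $e^{4\delta}V$.

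To work in rational arithmetic, first replace the weights by rational lower bounds within a factor $1+\delta$, and multiply $\bar V$ by $1+\delta$. Then replace the arc lengths by rational upper bounds within the same factor. Polynomially many bits suffice, and by (1) these two changes cost a further factor of at most $e^{2\delta}$.

The numbers of allowed sizes and coordinate values are polynomial in $B$ and $1/\delta$. The graph therefore has $(B/\delta)^{O(r)}$ nodes and arcs. Q.E.D.

## III. LIMITS ON COMPUTATION

Deciding whether a graph has a clique of size $k$ is NP-complete (Karp, 1972), and is W[1]-complete with parameter $k$ (Downey and Fellows, 1995). These facts limit how far Theorem 12 can be improved.

**Theorem 13:** For Wollmer's curves, even on acyclic networks, finding an optimal sequence of successes is NP-hard. A sequence within a factor $1+\delta$ of optimal cannot be found in time polynomial in $B$ and $1/\delta$ unless P = NP. Nor can it be found in time $\Phi(1/\delta)B^{O(1)}$, for any computable $\Phi$, unless FPT = W[1].

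**Proof:** Take a graph with ordered vertices and an integer $k\ge2$. Put $q=1/(40k^3)$. Each vertex is a task with $c_v=p_v=1/2$. For each edge with ends $u<v$, put $q_{uv}=q$. Add a final task with $p_1=0$, $c_1=qk^2$, and $q_{v1}=q$ for every vertex $v$. All other transfers are zero.

Suppose a success at a vertex is preceded by $x$ successes that transfer to it. Its expected cost is $1/(2-(1-q)^x)$, which lies between $1-qx$ and $1-qx+2q^2x^2$.

Consider a sequence with $K\ge1$ vertex successes. Let $Y\le\binom K2$ count the pairs of these in which the earlier transfers to the later. The cost of the sequence lies between $\Gamma(K)-qY$ and $\Gamma(K)-qY+2q^2K^3$, where

$$\Gamma(K)=K+\frac{qk^2}{1-(1-q)^K}.$$

We have $\Gamma(K)\ge K+k^2/K$ and $\Gamma(k)\le2k+qk^2<3k$. There are three cases.

- If $K>6k$, the cost exceeds $3k$, since every vertex success costs at least $1/2$.
- If $K\le6k$ and $K\ne k$, the cost is at least $2k+1/(k+1)-18qk^2\ge\Gamma(k)$.
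- If $K=k$ and the sequence does not list a clique of size $k$, then $Y\le\binom k2-1$.

Every sequence that does not list such a clique therefore costs at least $\Gamma(k)-q\binom k2+q$. A clique of size $k$ listed in increasing order costs at most $\Gamma(k)-q\binom k2+q/20$, which is less than $3k$.

Consequently, for $\delta=1/(200k^4)$, a sequence within $1+\delta$ of optimal lists a clique of size $k$ whenever one exists. All three assertions follow. Q.E.D.

## IV. EXAMPLES

In both examples the tasks are renumbered so that the final task comes last.

**Example 1.** The factor 4 in Theorem 3 cannot be replaced by a number less than $e$, even for Wollmer's curves.

Take tasks $0,\dots,n$ and numbers $\alpha,\theta\in(0,1)$. Every cost is $\alpha$. Let $p_0=\alpha$, and let $p_v=0$ for $v\ge1$. The positive weights are

$$w_{0v}=\alpha\theta^{v-1}\quad(v\ge1),\qquad w_{uv}=\alpha(1-\theta)\theta^{v-u-1}\quad(1\le u<v).$$

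One success at each task, in order, gives every $v\ge1$ the preparation $\alpha$. Hence $V\le1+n\alpha/(1-e^{-\alpha})$.

A chain of finite charge ends with blocks on tasks $0=v_0<\dots<v_L=n$, of sizes $k_0,\dots,k_L=1$. Since $1-e^{-x}\le x$, their charges are at least

$$x_0=k_0,\qquad x_l=\frac{\alpha k_l}{k_{l-1}w_{v_{l-1}v_l}}\quad(1\le l\le L).$$

The product of these numbers is $(1-\theta)^{-(L-1)}\theta^{-(n-L)}$. Put $\tau=e\theta/(1-\theta)$ and sum the inequality $x\ge\tau\ln(ex/\tau)$ over them. This gives

$$V_{\rm ch}\ge\tau\big[(n+1)\ln(1/\theta)+2\ln(1-\theta)\big].$$

Let $\alpha\to0$, then $n\to\infty$, then $\theta\to1$. The resulting lower bound on $V_{\rm ch}/V$ tends to $e$. The best constant in Theorem 3 thus lies between $e$ and 4. Its exact value is not determined here.

**Example 2.** Theorem 4 is false if (1) is omitted.

Take tasks $1,\dots,2m$ of unit cost. The first $m$ are always passed. Each of the others is passed with probability one if its preparation is at least 1, and with probability zero otherwise. Put $\Lambda=1+1/2+\dots+1/m$, and let the positive weights be

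$$w_{uv}=\frac1{(v-u)\Lambda}\qquad(1\le v-u\le m).$$

Taking the tasks once each in order shows that $V\le2m$.

Consider a plan of width $r$ and finite charge, and a block of that plan on a task $v>m$. Let $u$ be the largest task that contributes to its recorded preparation. At least $(v-u)\Lambda$ successes must occur in blocks $j$ with $v\in K_j$.

Start at $v=2m$, pass to $u$, and repeat until a task at most $m$ is reached. The counts add up to at least $m\Lambda$, and each success is counted at most $r$ times. Hence $V_r\ge m\Lambda/r$ and

$$V_r/V\ge\Lambda/(2r).$$

For each fixed $r$ this is unbounded as $m$ grows.

## LIST OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $c_v$, $F_v$ | cost of an attempt and learning curve of task $v$ |
| $w_{uv}$ | preparation for $v$ given by one success at $u$ |
| $V$ | least expected cost over all policies |
| $V_r$, $V_{\rm ch}$ | least charge of a plan of width $r$, and of a chain |
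| $t_j$, $T$ | charge of block $j$, and total charge, in a reference plan |
| $\pi_j(i)$ | share of block $i$ in the preparation for block $j$ |
| $\Delta_{ji}$ | total charge of blocks $i,\dots,j-1$ |
| $h_j$, $a_j$ | start and charge of the interval holding most of $\pi_j$ |
| $S_j$, $U_j$ | near and far predecessors of block $j$ |
| $f_j$ | probability that a walk visits $j$ |
| $A_j$, $\beta_j$ | supply of a walk to $j$, and its largest mean over starting points |
| $\eta_j$, $\mu_j$ | rate of exploring steps and law of greedy steps |
| $R$, $M$ | number of walks, and its upper bound |
| $m_j$, $s_j$ | multiplier and relative preparation of block $j$ |
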